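# Low-rank Tensor Estimation from Rank-1 Projections: The Computational Sample Size and a Gap in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an order-$d$, $p$-dimensional tensor of Tucker rank $r$ from independent Gaussian rank-1 projections. Without noise, about $pr+r^d$ projections determine the tensor. We give a polynomial-time algorithm that needs
$$r^d+\min\{pr^2,\ rp^{d/2}\}$$
projections, up to logarithmic factors. We prove that no low-degree polynomial estimator succeeds with substantially fewer, even if it depends arbitrarily on the design. The two bounds continue to match at every noise level. Rank-1 projections therefore remove the $p^{d/2}$ barrier of tensor regression, but for $d\ge3$ they have a statistical-computational gap in the rank that is absent for matrices. The lower bound comes from a general cumulant inequality for sums of independent components, which needs no additive noise. As an application, the Riemannian Gauss-Newton method started from our estimator converges quadratically to the true tensor without a restricted isometry assumption.

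## 1 Introduction

Tensors that are too large to store or observe in full are often accessed through random linear measurements. Rank-1 measurements are especially cheap, since each is described by $d$ vectors instead of $p^d$ numbers. This paper studies the model
$$y_i=\langle \mathcal A_i,\mathcal X^*\rangle+\varepsilon_i,\qquad \mathcal A_i=a_1^{(i)}\circ\cdots\circ a_d^{(i)},\qquad i=1,\dots,n. \tag{1}$$
The vectors $a_k^{(i)}\sim N(0,I_p)$ and the errors $\varepsilon_i\sim N(0,\sigma^2)$ are independent, and $\sigma=0$ is allowed. The parameter $\mathcal X^*\in\mathbb R^{p\times\cdots\times p}$ has Tucker rank at most $(r,\dots,r)$, so its number of free parameters is of order
$$n_0=pr+r^d .$$

Luo and Zhang (2023) proved that the Riemannian Gauss-Newton (RGN) method converges quadratically from a good starting point under the tensor restricted isometry property (TRIP). For dense Gaussian measurements of a well-conditioned tensor, they obtain such a point from about $p^{d/2}r^{3/2}$ samples. Their image compression example, however, uses model (1), where TRIP fails, and they left its theory open.

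The basic question for (1) is how many projections an efficient algorithm needs. For matrices, the answer is the parameter count (Cai and Zhang, 2015). For dense tensor regression, there is evidence that $p^{d/2}$ samples are needed even at rank one (Diakonikolas et al., 2023). Neither answer carries over.

### 1.1 Our Contributions

Let $\rho$ denote the size of $\mathcal X^*$ in Hilbert-Schmidt norm, and define
$$s=1+\frac{\sigma^2}{\rho^2},\qquad R=rs,\qquad n_*=sr^d+\min\{pR^2,\ Rp^{d/2}\}. \tag{2}$$
Theorem 1 identifies $n_*$ as the computational sample size, up to logarithmic factors, for all $p,r,\sigma$ and every fixed $d\ge2$. It has two parts.

- **Upper bound.** A spectral iteration succeeds with about $n_*$ samples. It needs no starting point, step size or singular value condition, and it also handles tensors that are only approximately of low rank.
- **Lower bound.** Below $n_*$, estimators of low degree in $y$ do essentially no better than zero. This holds even when $\sigma=0$.

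The statistical sample size is about $sn_0$. For example, if $d=3$, $\sigma=0$ and $r\le\sqrt p$, then about $pr$ projections identify the tensor, while the computational threshold is $pr^2$.

| Method | Design | Sample size |
|---|---|---|
| Spectral start and RGN (Luo and Zhang, 2023) | dense Gaussian | $p^{d/2}r^{3/2}$, if well conditioned |
| Chen and Meka (2020) | rank-1 | $p$ times an unspecified function of rank and conditioning |
| Rank-constrained least squares (not known to be efficient) | rank-1 | $pr+r^d$ |
| Algorithm 1 (this work) | rank-1 | $r^d+\min\{pr^2,rp^{d/2}\}$ |
| Low-degree lower bound (this work) | rank-1 | $r^d+\min\{pr^2,rp^{d/2}\}$ |

*Table 1: Noiseless sample sizes for fixed $d$, up to logarithmic factors.*

### 1.2 Related Literature

First, several papers study rank-1 measurements of tensors. Hao et al. (2020) treat sparse tensors of low CP rank, and Kızıldağ (2025) gives information-theoretic guarantees for symmetric measurements. Suryanarayanan and Rebrova (2025) show that TRIP fails for rank-1 designs, and they analyze trimmed hard thresholding under an accuracy assumption on the low-rank projection. Efficient recovery is also known for specially structured sketches (Shah et al., 2015; Haselby et al., 2023). Those sketches share random factors between measurements, so they are not instances of (1).

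Second, (1) is a Gaussian multi-index model with a polynomial link. That a nearly linear number of samples suffices at *fixed* rank follows from Chen and Meka (2020), the closest earlier upper bound; see also Damian et al. (2025). Chen and Meka's dependence on the rank comes from a compactness argument and is not explicit. Our algorithm combines three known ideas:

- squared responses, as in phase retrieval (Netrapalli et al., 2013);
- debiased Gram matrices of unfoldings (Montanari and Sun, 2018);
- the expand-and-truncate scheme of CoSaMP (Needell and Tropp, 2009).

Third, Schramm and Wein (2022) bounded low-degree estimation error through cumulants. Sohn and Wein (2025) and Fu and Sohn (2026) obtained sharper results from orthogonal expansions. The Gaussian-noise bound of Schramm and Wein becomes vacuous as $\sigma\to0$. The closest earlier noiseless bound is that of Wein (2023) for decomposing a fully observed tensor. From it we take the idea of testing a polynomial against products of *distinct* hidden components and solving a triangular system. Our Lemma 1 controls that system through one operator norm per cumulant, for arbitrary i.i.d. components. This is what allows us to condition on a dense random design.

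### 1.3 Organization of the Paper

Section 2 gives the algorithm and Section 3 the main results. Section 4 draws consequences, Section 5 discusses running time, and Section 6 concludes. Appendix A states the published results we use, and Appendix B contains the proofs.

### 1.4 Notation and Preliminaries

Throughout, $d\ge2$ is fixed, $p\ge2$, $1\le r\le p$ and $\ell=\log(8np)$. The letters $C,C_0,C_1$ denote constants depending only on $d$, and $C$ may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm HS}$ for the entrywise norms of matrices and tensors. The measurement map is $\mathscr A(\mathcal Z)=(\langle\mathcal A_i,\mathcal Z\rangle)_{i\le n}$.

The mode-$k$ matricization is $\mathcal M_k(\mathcal Z)\in\mathbb R^{p\times p^{d-1}}$, and $\times_k$ is the mode-$k$ product. A tensor has *rank at most $r$* if all its matricizations do. The truncated higher-order SVD $\mathcal H_r$ returns a tensor of rank at most $r$ and satisfies (Hackbusch, 2012, Chapter 10)
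$$\|\mathcal H_r(\mathcal Z)-\mathcal Z\|_{\rm HS}\le\sqrt d\,\|\mathcal Z'-\mathcal Z\|_{\rm HS}\quad\text{for all }\mathcal Z'\text{ of rank at most }r. \tag{3}$$
A random $\mathcal X^*$ is always independent of the design and the noise.

## 2 Algorithm

Let $\mathcal X^t$ be the current iterate and $\Delta=\mathcal X^*-\mathcal X^t$. The residuals $e_i=y_i-\langle\mathcal A_i,\mathcal X^t\rangle$ are measurements of $\Delta$, which has rank at most $2r$. We locate its column spaces by estimating $G_k=\mathcal M_k(\Delta)\mathcal M_k(\Delta)^\top$. For a fresh sample,
$$\mathbb E[e_i\mathcal A_i]=\Delta,\qquad \mathbb E\big[e_i^2(a_k^{(i)}a_k^{(i)\top}-I)\big]=2G_k. \tag{4}$$
The first identity holds for any isotropic design and underlies the usual spectral initialization. The second uses the product structure of (1) and involves only $p\times p$ matrices. With $m$ samples, the resulting errors scale as $p^{d/2}/m$ and $\sqrt{p/m}$, respectively. The algorithm uses whichever is smaller.

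**Algorithm 1 (Spectral iteration on residuals).** The inputs are the data, $r$ and $t_{\max}$. Set $m=\lfloor n/(3t_{\max})\rfloor$, $r'=\min\{2r,p\}$ and $\mathcal X^0=0$. For $t=0,\dots,t_{\max}-1$:

1. Take three unused batches $I_1,I_2,I_3$ of size $m$, and let $\mathcal T_j=m^{-1}\sum_{i\in I_j}e_i\mathcal A_i$.
2. For each mode $k$, set
$$\widehat G_k=\begin{cases}\dfrac1{2m}\sum_{i\in I_1}e_i^2\big(a_k^{(i)}a_k^{(i)\top}-I\big),& m<p^{d-1},\\[2mm] \text{the symmetric part of }\mathcal M_k(\mathcal T_1)\mathcal M_k(\mathcal T_2)^\top,& m\ge p^{d-1}.\end{cases}$$
3. Let $P_k$ project onto eigenvectors of the $r'$ largest eigenvalues of $\widehat G_k$.
4. Update $\mathcal X^{t+1}=\mathcal H_r\big(\mathcal X^t+\mathcal T_3\times_{k=1}^dP_k\big)$.

## 3 Theoretical Analysis

### 3.1 The Computational Sample Size

**Definition 1 (Degree-$D$ Estimator).** An estimator has degree $D\ge1$ if each of its entries is a polynomial of degree at most $D$ in $y$. The coefficients may be arbitrary measurable functions of $\mathcal A_1,\dots,\mathcal A_n$.

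**Theorem 1 (Computational Sample Size).** *Let $\rho>0$ and $\sigma\ge0$. Let $\mathcal P$ be the set of distributions on tensors of rank at most $r$ with $\mathbb E\|\mathcal X^*\|_{\rm HS}^2=\rho^2$. There is a constant $C$ such that the following hold.*

1. *If $n\ge\ell^Cn_*$, then Algorithm 1 with $t_{\max}=5$ has mean squared error at most $0.1\rho^2$ under every distribution in $\mathcal P$.*
2. *If $n\le n_*/(D\ell)^C$, then under some distribution in $\mathcal P$ every degree-$D$ estimator has mean squared error at least $0.9\rho^2$.*

The next two subsections give more precise forms of the two parts.

### 3.2 Main Convergence Result

Define
$$\gamma(m)=\frac{r^d}{m}+r\min\Big\{\sqrt{\frac pm},\ \frac{p^{d/2}}m\Big\}.$$

**Theorem 2 (Global Convergence).** *Let $\mathcal X^*$ be any tensor, and let $\alpha$ be its Hilbert-Schmidt distance from the tensors of rank at most $r$. There is a constant $C_0$ such that, if $\ell^{C_0}\gamma(m)\le1/2$, then for all $t\le t_{\max}$,*
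$$\mathbb E\|\mathcal X^t-\mathcal X^*\|_{\rm HS}^2\le2^{-t}\|\mathcal X^*\|_{\rm HS}^2+C\alpha^2+2\ell^{C_0}\gamma(m)\sigma^2 .$$

**Remark 1 (Conditioning).** No singular value of $\mathcal X^*$ appears. Each round only has to capture most of the energy of the current residual. Weak components are found after the stronger ones have been subtracted.

### 3.3 Optimality

The hard instance is a sum of $r$ random rank-one tensors:
$$\mathcal X^*=\frac{\rho}{\sqrt r}\sum_{j=1}^ru_1^j\circ\cdots\circ u_d^j,\qquad u_k^j\overset{\rm iid}\sim N(0,I_p/p). \tag{5}$$
Its distribution belongs to $\mathcal P$.

**Theorem 3 (Low-degree Lower Bound).** *Let $\mathcal X^*$ follow (5), and let $\sigma\ge0$. There is a constant $C_1$ such that, if*
$$\max\{n,p\}\le\frac{\min\{pR^2,\ Rp^{d/2}\}}{(D\ell)^{C_1}},$$
*then every degree-$D$ estimator satisfies $\mathbb E\|\widehat{\mathcal X}-\mathcal X^*\|_{\rm HS}^2\ge0.9\rho^2$.*

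If $n\ge p$ lies a polynomial factor below the threshold, the theorem excludes degrees that are polynomial in $p$. Informally, each component of (5) is hidden by the other $r-1$, which act as noise until they are themselves estimated.

The failure is not a weakness of polynomials on this prior, because they succeed above $n_*$.

**Proposition 1 (Low Degree Suffices Above the Threshold).** *Let $\mathcal X^*$ follow (5). If $r\le p/\ell^C$ and $n\ge\ell^Cn_*$ for a large enough $C$, then an estimator of degree $O(\log p)$ has mean squared error at most $0.1\rho^2$.*

For comparison, we record the statistical limit, whose proof is standard.

**Proposition 2 (Statistical Sample Size).**

1. *If $\mathcal X^*$ has rank at most $r$ and $n\ge Cn_0\ell$, then with probability at least $0.9$, least squares over tensors of rank at most $r$ has squared error at most $C\sigma^2n_0\ell/n$.*
2. *If $n\le sn_0/40$, then under some distribution in $\mathcal P$ every estimator has mean squared error at least $0.9\rho^2$.*

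**Remark 2 (Where the Gap Lies).** Let $\sigma=0$ and ignore logarithms.

- For $d=2$ there is no gap.
- For $d=3$, $n_*$ is $pr^2$ when $r\le p^{1/2}$, then $rp^{3/2}$ when $p^{1/2}\le r\le p^{3/4}$, and then $r^3$. The ratio $n_*/n_0$ peaks at $\sqrt p$.
- For $d\ge4$, $n_*=pr^2+r^d$, and there is a gap exactly when $1\ll r\ll p^{1/(d-2)}$.

**Remark 3 (Scope).** Theorem 3 is unconditional for the estimators of Definition 1. For general polynomial-time algorithms it is evidence, not proof. Low-degree predictions have known exceptions (Zadik et al., 2022; Buhai et al., 2025).

## 4 Implications in Statistics and Machine Learning

### 4.1 Exact Recovery by Riemannian Gauss-Newton

Let $T_{\mathcal X}$ be the tangent space at $\mathcal X$ to the manifold of tensors of Tucker rank $(r,\dots,r)$. The RGN step of Luo and Zhang (2023) is
$$\mathcal X\mapsto\mathcal H_r\Big(\arg\min_{\mathcal Z\in T_{\mathcal X}}\|y-\mathscr A(\mathcal Z)\|\Big).$$

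**Corollary 1 (RGN for Rank-1 Projections).** *Let $\sigma=0$, and let $\mathcal X^*$ have Tucker rank $(r,\dots,r)$. Put $\lambda=\min_k\sigma_r(\mathcal M_k(\mathcal X^*))$ and $\kappa=\|\mathcal X^*\|_{\rm HS}/\lambda$. Start RGN from the output of Algorithm 1 with $t_{\max}=\lceil C\log(p\kappa)\rceil$. If $n\ge\ell^Cn_*t_{\max}$, then with probability at least $0.9$, the error after $t$ RGN steps is at most $2^{-2^t}\lambda$ for all $t\ge0$.*

All RGN steps reuse the same $n$ measurements.

### 4.2 Noisy Regression

Let $\sigma>0$, let $\mathcal X^*$ have rank at most $r$, and take $t_{\max}=\lceil\log_2(2+n\|\mathcal X^*\|_{\rm HS}^2/\sigma^2)\rceil$. Whenever Theorem 2 applies, it gives risk $\sigma^2\gamma(n)$ up to logarithmic factors. For $n\le p^{d-1}$, this contains the slow term $\sigma^2r\sqrt{p/n}$ in place of the parametric term $\sigma^2pr/n$.

Low-degree estimators cannot avoid this term. Suppose $\gamma(n)\le1$, and choose $\rho$ so that $R=(D\ell)^{C_1}\max\{\sqrt{n/p},\,n/p^{d/2}\}$. Theorem 3 then gives risk at least
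$$0.9\rho^2\ge\frac{0.9\,\sigma^2r}{R}=\frac{0.9\,\sigma^2r}{(D\ell)^{C_1}}\min\Big\{\sqrt{\frac pn},\frac{p^{d/2}}n\Big\}.$$

### 4.3 Compression

In image compression the measurements are exact, but the tensor is only approximately of low rank. By Theorem 2, about $n_*$ projections per round give a rank-$r$ approximation with mean squared error $O(\alpha^2)$ after $O(\log(2+\|\mathcal X^*\|_{\rm HS}/\alpha))$ rounds. This is within a constant factor of the best rank-$r$ approximation of the full tensor.

## 5 Computational Complexity

When $m<p^{d-1}$, no array of size $p^d$ is needed. The residuals and the projected tensor cost $O(m(pr+r^d))$ operations. The matrices $\widehat G_k$ and their eigenvectors cost $O(mp^2)$, and $\mathcal H_r$ acts on a core of side at most $3r$. A round therefore costs $O(m(p^2+r^d))$. When $m\ge p^{d-1}$, a direct implementation costs $O(mp^d)$ per round.

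## 6 Conclusion and Discussions

We have determined the computational sample size of Tucker tensor estimation from Gaussian rank-1 projections, in the low-degree sense and up to logarithms. The two terms inside the minimum in (2) correspond to the two identities in (4). The lower bound shows that other low-degree statistics give no polynomial improvement.

Three questions remain. The logarithmic factors are not optimized. Our efficient guarantee is for each fixed tensor, and we do not know whether $n_*$ projections suffice for all tensors simultaneously. Finally, it would be valuable to derive the $pr^2$ barrier by reduction from a standard average-case problem.

## Appendix A. Tools

**(F1) Hypercontractivity** (Janson, 1997, Theorem 5.10; de la Peña and Giné, 1999, Section 3.2). Let $F$ be a polynomial of degree at most $q$ in Gaussian variables, with values in a Euclidean space. For $t\ge2$,
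$$(\mathbb E\|F\|^t)^{1/t}\le(t-1)^{q/2}(\mathbb E\|F\|^2)^{1/2}.$$
For an arbitrary norm, the same holds with an additional factor depending only on $q$. In particular, $\mathbb E[\|F\|^2\|F'\|^2]\le C\,\mathbb E\|F\|^2\,\mathbb E\|F'\|^2$ when the degrees are bounded in terms of $d$.

**(F2) Matrix sums** (Tropp, 2016, Theorem I). For independent centered $d_1\times d_2$ matrices $S_i$,
$$\Big(\mathbb E\Big\|\sum S_i\Big\|^2\Big)^{1/2}\le\sqrt{c\,v}+c\,\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2},$$
where $c=4(1+2\lceil\log(d_1+d_2)\rceil)$ and $v=\max\{\|\sum\mathbb ES_iS_i^\top\|,\|\sum\mathbb ES_i^\top S_i\|\}$.

We apply this to $m\le n$ independent copies of a matrix $S$ with sides at most $p^d$, whose entries are Gaussian polynomials of degree at most $C$. Bounding the maximum by (F1) with $t=\ell$ gives
$$\mathbb E\Big\|\frac1m\sum_iS_i-\mathbb ES\Big\|^2\le\ell^C\Big(\frac{\|\mathbb ESS^\top\|+\|\mathbb ES^\top S\|}{m}+\frac{\mathbb E\|S\|_F^2}{m^2}\Big). \tag{6}$$

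**(F3) Gram matrices** (Vershynin, 2012, Theorem 5.62 and Corollary 5.35). Let $z_1,\dots,z_n$ be independent isotropic vectors in $\mathbb R^N$ of norm $\sqrt N$, with $n\le N$. Put $\mu=N^{-1}\mathbb E\max_j\sum_{i\ne j}\langle z_i,z_j\rangle^2$. Then
$$\mathbb E\big\|N^{-1}(\langle z_i,z_j\rangle)_{ij}-I\big\|\le C\sqrt{\mu\log n/N}.$$
Also, all singular values of a $p\times r$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$.

**(F4) Diagram formula** (Leonov and Shiryaev, 1959). Consider several products of centered jointly Gaussian factors. Their joint cumulant is a sum over those pairings of all the factors that link the products into a connected graph. Each pairing contributes the product of the covariances of its pairs.

**(F5) Covering numbers** (Rauhut et al., 2017). The unit-norm tensors of rank at most $r$ have an $\eta$-net of size at most $(3(d+1)/\eta)^{r^d+dpr}$.

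**(F6) Tangent spaces** (Luo and Zhang, 2023, Lemmas 2 and 9). Every element of $T_{\mathcal X}$ has rank at most $2r$. If $\mathcal X$ and $\mathcal X^*$ both have Tucker rank $(r,\dots,r)$, then the distance from $\mathcal X^*$ to $T_{\mathcal X}$ is at most $d\|\mathcal X-\mathcal X^*\|_{\rm HS}^2/\lambda$.

## Appendix B. Proofs

### B.1 Proof of Theorem 2

The hypothesis implies $m\ge p$. Condition on $\mathcal X^t$, and put $\nu^2=\|\Delta\|_{\rm HS}^2+\sigma^2=\mathbb Ee_i^2$.

Fix a mode $k$, and write $M=\mathcal M_k(\Delta)$, $G=MM^\top$ and $\widehat G=\widehat G_k$. A residual has the form $e=a^\top Mz+\varepsilon$, where $a=a_k$ and $z$ is the Kronecker product of the other design vectors. The vector $z$ is isotropic and independent of $a$. Since $\mathbb E[(a^\top w)^2(aa^\top-I)]=2ww^\top$, the identities (4) follow.

The tensor $\Delta$ is within $\alpha$ of a tensor of rank at most $2r$. Hence some projection $P^*$ of rank $r'$ satisfies $\|(I-P^*)M\|_F\le\alpha$. Let $\tau_k=\|(I-P_k)M\|_F$. Because ${\rm tr}(P_k\widehat G)\ge{\rm tr}(P^*\widehat G)$,
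$$\tau_k^2\le\alpha^2+{\rm tr}\big((P^*-P_k)G\big)\le\alpha^2+{\rm tr}\big((P_k-P^*)(\widehat G-G)\big). \tag{7}$$

*Case 1: $m<p^{d-1}$.* For $S=e^2(aa^\top-I)/2$, (F1) gives $\|\mathbb ES^2\|\le C\nu^4p$ and $\mathbb E\|S\|_F^2\le C\nu^4p^2$. By (6),
$$\mathbb E\|\widehat G-G\|^2\le\ell^C\nu^4p/m. \tag{8}$$
The nuclear norm of $P_k-P^*$ is at most $2r'$. So (7) gives $\mathbb E\tau_k^2\le\alpha^2+\ell^C\nu^2r\sqrt{p/m}$.

*Case 2: $m\ge p^{d-1}$.* Let $E_j=\mathcal M_k(\mathcal T_j)-M$. For a fixed matrix $B$ and $S=e\,az^\top B$, (F1) gives
$$\|\mathbb ESS^\top\|\le C\nu^2\|B\|_F^2,\quad\|\mathbb ES^\top S\|\le C\nu^2p\|B\|^2,\quad\mathbb E\|S\|_F^2\le C\nu^2p\|B\|_F^2 .$$
By (6) and $m\ge p$,
$$\mathbb E\|E_jB\|^2\le\ell^C\nu^2\big(\|B\|_F^2+p\|B\|^2\big)/m .$$
Taking $B=I$ gives $\mathbb E\|E_2\|^2\le\ell^C\nu^2p^{d-1}/m$.

If $B$ has at most $p$ columns, the right side is at most $\ell^C\nu^2p\|B\|^2/m$. Apply this to $B=E_2^\top$, which is independent of $E_1$, and to an orthonormal basis $W$ of the row space of $M$. With $\omega=\max_{j\le2}\|E_jW\|$, we obtain
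$$\mathbb E\|E_1E_2^\top\|^2\le\ell^C\nu^4p^d/m^2,\qquad\mathbb E\omega^2\le\ell^C\nu^2p/m. \tag{9}$$

Now $\widehat G-G$ is the symmetric part of $E_1M^\top+ME_2^\top+E_1E_2^\top$. The matrix $(P_k-P^*)MW$ has rank at most $2r'$ and Frobenius norm at most $\tau_k+\alpha$. Each cross term therefore contributes to (7) the amount
$$\langle(P_k-P^*)MW,\ E_jW\rangle\le\sqrt{2r'}\,(\tau_k+\alpha)\,\omega .$$
Thus $\tau_k^2\le\alpha^2+2\sqrt{2r'}(\tau_k+\alpha)\omega+2r'\|E_1E_2^\top\|$, which implies $\tau_k^2\le C(\alpha^2+r\omega^2+r\|E_1E_2^\top\|)$. By (9), $\mathbb E\tau_k^2\le C\alpha^2+\ell^C\nu^2rp^{d/2}/m$.

*The update.* Let $\mathcal Z=\mathcal X^t+\mathcal T_3\times_kP_k$. Then
$$\|\mathcal Z-\mathcal X^*\|_{\rm HS}^2=\|(\mathcal T_3-\Delta)\times_kP_k\|_{\rm HS}^2+\|\Delta-\Delta\times_kP_k\|_{\rm HS}^2 .$$
The second term is at most $\sum_k\tau_k^2$. The third batch is independent of the $P_k$, so by (F1) the first term has mean at most $C\nu^2(r')^d/m$. By (3),
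$$\|\mathcal X^{t+1}-\mathcal X^*\|_{\rm HS}\le(\sqrt d+1)\|\mathcal Z-\mathcal X^*\|_{\rm HS}+\sqrt d\,\alpha .$$
Altogether,
$$\mathbb E\big[\|\mathcal X^{t+1}-\mathcal X^*\|_{\rm HS}^2\mid\mathcal X^t\big]\le C\alpha^2+\ell^{C_0}\gamma(m)\big(\|\mathcal X^t-\mathcal X^*\|_{\rm HS}^2+\sigma^2\big).$$
Iterating proves the theorem. ∎

### B.2 Proof of Theorem 3

#### B.2.1 Key Lemmas

The first lemma does not involve tensors. Its target $X$ may depend on the summands $\xi_j$, which is why no external noise is needed.

**Lemma 1 (Low-degree Bound for Superpositions).** *Let $X$ be a centered random vector in a Euclidean space. Let $y=y_0+y'\in\mathbb R^n$ with $y'=\xi_1+\dots+\xi_N$, where the $\xi_j$ are i.i.d., centered and independent of $y_0$. Assume all moments are finite. Regard the joint cumulant tensors*
$$\mathsf C_q={\rm cum}(X,\underbrace{y,\dots,y}_q),\qquad\mathsf K_q={\rm cum}(y',\underbrace{y',\dots,y'}_q)$$
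*as linear maps from $(\mathbb R^n)^{\otimes q}$ to the space of their first argument. Suppose $N\ge D$, $\mathsf K_1\succeq I/2$, $\delta\le1/(12D^2)$, and*
$$\|\mathsf K_q\|\le\delta^{q-1}\quad(2\le q\le D),\qquad\|\mathsf C_q\|_F\le c\,\delta^{q-1}\quad(1\le q\le D).$$
*Then every polynomial map $f$ of degree at most $D$ satisfies*
$$\mathbb E\|f(y)-X\|^2\ge\mathbb E\|X\|^2-8c^2 .$$

**Proof.** We construct a small random vector $h$ that has the same correlation as $X$ with every polynomial of degree at most $D$.

*Step 1: whitening.* Multiply $y_0$ and all $\xi_j$ by $\mathsf K_1^{-1/2}$. This does not change the class of polynomials. Since $\|\mathsf K_1^{-1/2}\|\le\sqrt2$, the new cumulants satisfy, for $q\le D$,
$$\mathsf K_1=I,\qquad\|\mathsf K_q\|\le(3\delta)^{q-1},\qquad\|\mathsf C_q\|_F\le\sqrt2\,c\,(3\delta)^{q-1}.$$

*Step 2: a triangular system.* Define symmetric maps $\Phi_1,\dots,\Phi_D$ recursively by
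$$\mathsf C_q=\sum_{\pi}\Phi_{|\pi|}\circ\bigotimes_{B\in\pi}\mathsf K_{|B|}. \tag{10}$$
Here $\pi$ ranges over the set partitions of $[q]$, and $\mathsf K_{|B|}$ acts on the slots in $B$. The partition into singletons contributes $\Phi_q$, so the recursion is well defined.

A partition with $b$ blocks is determined by a forest with $q-b$ edges, so there are at most $(D^2/2)^{q-b}$ such partitions. For each of them, the tensor product in (10) has operator norm at most $(3\delta)^{q-b}$. Since $3D^2\delta\le1/4$,
$$\|\Phi_q\|_F\le\sqrt2\,c\,4^{1-q}+\sum_{b<q}8^{b-q}\|\Phi_b\|_F .$$
For $q\ge2$ we have $4^{1-q}+\sum_{b<q}8^{b-q}2^{1-b}\le2^{1-q}(\tfrac12+\tfrac13)$. Induction therefore gives
$$\|\Phi_q\|_F\le\sqrt2\,c\,2^{1-q}. \tag{11}$$

*Step 3: the certificate.* Set
$$h=\sum_{b=1}^D\frac{N^b}{b!}\binom Nb^{-1}\sum_{j_1<\dots<j_b}\Phi_b(\xi_{j_1}\otimes\cdots\otimes\xi_{j_b}).$$
We compute with formal power series in $\theta\in\mathbb R^n$, whose coefficients are moments. By the definition of cumulants,
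$$\mu(\theta):=N\frac{\mathbb E[\xi_1e^{\langle\theta,\xi_1\rangle}]}{\mathbb Ee^{\langle\theta,\xi_1\rangle}}=\sum_{q\ge1}\frac{\mathsf K_q(\theta^{\otimes q})}{q!},\qquad\frac{\mathbb E[Xe^{\langle\theta,y\rangle}]}{\mathbb Ee^{\langle\theta,y\rangle}}=\sum_{q\ge1}\frac{\mathsf C_q(\theta^{\otimes q})}{q!}.$$
By the independence of $y_0,\xi_1,\dots,\xi_N$,
$$\frac{\mathbb E[he^{\langle\theta,y\rangle}]}{\mathbb Ee^{\langle\theta,y\rangle}}=\sum_{b=1}^D\frac{\Phi_b(\mu(\theta)^{\otimes b})}{b!}.$$
By Faà di Bruno's formula and (10), this series agrees with the one for $X$ through degree $D$. Multiplying by $\mathbb Ee^{\langle\theta,y\rangle}$ and comparing coefficients gives $\mathbb E\langle h,f(y)\rangle=\mathbb E\langle X,f(y)\rangle$. Hence
$$\mathbb E\|f(y)-X\|^2=\mathbb E\|X\|^2-\mathbb E\|h\|^2+\mathbb E\|f(y)-h\|^2\ge\mathbb E\|X\|^2-\mathbb E\|h\|^2 .$$

*Step 4: its norm.* Terms of $h$ with different index sets are orthogonal, and ${\rm Cov}(\xi_j)=I/N$. Using $\binom Nb\ge(N/b)^b$, $b^b\le e^bb!$ and (11),
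$$\mathbb E\|h\|^2=\sum_{b=1}^D\frac{N^b}{(b!)^2}\binom Nb^{-1}\|\Phi_b\|_F^2\le\sum_{b\ge1}\frac{e^b}{b!}\,2c^24^{1-b}=8c^2(e^{e/4}-1)\le8c^2 .\qquad∎$$

For the rest of Section B.2, rescale so that $\rho^2+\sigma^2=1$. Then $R=r/\rho^2$. Put
$$\beta=\max\Big\{\sqrt{\frac n{pR^2}},\ \frac n{Rp^{d/2}},\ \frac1R\Big\}.$$
The hypothesis of Theorem 3 gives $\beta\le(D\ell)^{-C_1/2}$. If $\sigma^2<1/2$, then $R\le2r\le2p$, and so
$$p\ge r\ge1/(2\beta),\qquad n\le2\beta p^d. \tag{12}$$
Write $g^k_{ij}=\langle a_k^{(i)},a_k^{(j)}\rangle/p$, and $a_S^{(i)}=\bigotimes_{k\in S}a_k^{(i)}$ for $S\subseteq[d]$. The constants $C$ below do not depend on $C_1$, which is chosen last.

**Lemma 2 (Regularity of the Design).** *There is $L=\ell^C$ such that, if $C_1$ is large enough, the following hold together with probability at least $0.97$.*

- *(D1) $(g^k_{ij}-\mathbf 1_{i=j})^2\le L/p$ and $(g^k_{ii})^2\le L$ for all $i,j,k$.*
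- *(D2) $\big\|\sum_ia_S^{(i)}a_S^{(i)\top}\big\|\le L(n+p^{|S|})$ for all nonempty $S\subseteq[d]$.*
- *(D3) If $\sigma^2<1/2$, then $Q:=(\prod_kg^k_{ij})_{i,j\le n}\succeq I/2$.*

**Proof.** The variable $g^k_{ij}-\mathbf 1_{i=j}$ is a quadratic with second moment at most $2/p$. So (F1) with $t=C\ell$ and a union bound give (D1) with probability $0.99$.

By (6), $\|\sum_ia_S^{(i)}a_S^{(i)\top}-nI\|$ has second moment at most $\ell^C(np^{|S|}+p^{2|S|})$. Markov's inequality gives (D2) with probability $0.99$.

For (D3), apply (F3) to the isotropic vectors $z_i=p^{d/2}\mathcal A_i/\|\mathcal A_i\|_{\rm HS}$. For $i\ne j$, $p^{-d/2}\langle z_i,z_j\rangle$ is a product of $d$ independent variables, each distributed as $\sqrt p$ times a coordinate of a uniform unit vector. These are sub-Gaussian with an absolute constant, so $\mu\le n\ell^C$.

By (12), the normalized Gram matrix $\widetilde Q$ of the $z_i$ satisfies $\mathbb E\|\widetilde Q-I\|\le\ell^C\sqrt\beta$. Hence $\widetilde Q\succeq\frac34I$ with probability $0.99$. Finally, $Q=\Lambda\widetilde Q\Lambda$ for a diagonal matrix $\Lambda$. By (D1) and (12), $\Lambda_{ii}^2=\prod_kg^k_{ii}\ge(1-\sqrt{2L\beta})^d\ge2/3$. ∎

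**Lemma 3 (Cumulant Bounds).** *Fix a design satisfying (D1) and (D2). Let $\mathsf C_q={\rm cum}(\mathcal X^*,y,\dots,y)$, computed conditionally on this design. Then for all $q\ge1$,*
$$\|\mathsf C_q\|_F^2\le(qL)^{Cq}\rho^2\beta^q .$$
*If also $n\le p^d$, then*
$$\|\mathscr A\circ\mathsf C_q\|^2\le(qL)^{Cq}\beta^{q-1}.$$

**Proof.** *Step 1: diagrams.* Let $\Gamma=(\Gamma_1,\dots,\Gamma_d)$ range over the $d$-tuples of perfect matchings of $\{0,1,\dots,q\}$ whose union is a connected multigraph. There are at most $q^{dq}$ of them. Let $v_k$ be the partner of $0$ in $\Gamma_k$.

Cumulants add over the $r$ independent components of (5), and the noise does not contribute to $\mathsf C_q$. Factors in different modes are independent. Therefore, for every tensor $\mathcal T$,
$${\rm cum}\big(\langle\mathcal T,\mathcal X^*\rangle,y_{i_1},\dots,y_{i_q}\big)=\frac{r}{R^{(q+1)/2}p^{d}}\sum_\Gamma\big\langle\mathcal T,\ a_1^{(i_{v_1})}\circ\cdots\circ a_d^{(i_{v_d})}\big\rangle\prod_{k=1}^d\prod_{\substack{\{v,w\}\in\Gamma_k\\v,w\ne0}}g^k_{i_vi_w}. \tag{13}$$
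For rank-one $\mathcal T$ this is (F4), and the general case follows by linearity.

Fix $\Gamma$. We bound the sum over $(i_1,\dots,i_q)\in[n]^q$ of the square of its term in (13). Group these labelings by the partition $\pi$ of $[q]$ into blocks of equal labels, and fix $\pi$. For a block $B$, let $c_B$ be the number of edges from $B$ to $[q]\setminus B$, and let $S_B=\{k:v_k\in B\}$. The nonempty sets $S_B$ partition $[d]$. By (D1), the squared product of the $g$'s is at most
$$L^{dq}\prod_{B\in\pi}p^{-c_B/2}.$$

*Step 2: the weight of a block.* We claim that
$$w_B:=n\,p^{-(c_B+|S_B|)/2}R^{-|B|}\le\beta^{|B|}. \tag{14}$$
The quantity $c_B+|S_B|$ counts all edges leaving $B$. If $|B|=1$, it equals $d$, and $w_B=n/(Rp^{d/2})\le\beta$.

In general, at least two edges leave $B$. If $|B|$ is odd, each of the $d$ matchings has a leaving edge. If $|B|$ is even, each matching has an even number of leaving edges, and some edge leaves because $\Gamma$ is connected and $0\notin B$. So for $|B|\ge2$,
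$$w_B\le\frac n{pR^2}\,R^{2-|B|}\le\beta^{|B|}.$$

*Step 3: Frobenius norm.* Sum also over $\mathcal T$ in an orthonormal basis. The squared inner products in (13) add up to $\prod_k\|a_k^{(i_{v_k})}\|^2\le(Lp)^d$, and there are at most $n^{|\pi|}$ labelings. Using $r^2/R=r\rho^2$, $\sum_B|S_B|=d$ and $r\le p^{d/2}$, the contribution of $(\Gamma,\pi)$ is at most
$$L^{Cq}\,\frac{r\rho^2}{p^d}\prod_Bn\,p^{-c_B/2}R^{-|B|}=L^{Cq}\,\frac{r\rho^2}{p^{d/2}}\prod_Bw_B\le L^{Cq}\rho^2\beta^q .$$

*Step 4: operator norm.* Take $\mathcal T=\mathscr A^*(x)$ for a unit vector $x\in\mathbb R^n$. By (D2) and $n\le p^d$, we have $\|\mathcal T\|_{\rm HS}^2\le2Lp^d$.

All terms are nonnegative, so after bounding the $g$'s we may drop the requirement that the block labels $i_B$ be distinct. A block with $S_B=\emptyset$ gives a factor $n$. Summing over the labels of the other blocks and using (D2) gives
$$\sum_{(i_B)}\Big\langle\mathcal T,\bigotimes_Ba_{S_B}^{(i_B)}\Big\rangle^2=\Big\langle\mathcal T,\Big(\bigotimes_B\sum_ia_{S_B}^{(i)}a_{S_B}^{(i)\top}\Big)\mathcal T\Big\rangle\le2Lp^d\prod_{B:S_B\ne\emptyset}L\big(n+p^{|S_B|}\big).$$
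Distribute the remaining factor $p^{-d}=\prod_Bp^{-|S_B|}$ over these blocks, and use $\rho\le1$. The contribution of $(\Gamma,\pi)$ is then at most
$$L^{Cq}\,r\prod_{B:S_B=\emptyset}w_B\prod_{B:S_B\ne\emptyset}\big(p^{-|S_B|/2}w_B+R^{-|B|}\big).$$

Expand the last product into at most $2^d$ terms. By (14), the term that takes the first summand everywhere is at most $L^{Cq}rp^{-d/2}\beta^q\le L^{Cq}\beta^q$. Every other term contains some factor $R^{-|B|}$, which absorbs $r$ because $rR^{-|B|}\le\beta^{|B|-1}$. Each remaining block $B'$ contributes at most $\beta^{|B'|}$. So the contribution of $(\Gamma,\pi)$ is at most $L^{Cq}\beta^{q-1}$.

Both claims follow by summing over at most $q^q$ partitions and applying the triangle inequality over $\Gamma$. ∎

#### B.2.2 Completion of the Proof

Condition on a design satisfying Lemma 2. Let $\delta^2=(DL)^{2C}\beta$, with $C$ from Lemma 3, and take $C_1$ so large that $\delta\le1/(20D^2)$. Lemma 3 gives $\|\mathsf C_q\|_F\le\rho\delta^q$ for $q\le D$. We check the other hypotheses of Lemma 1 with $c=\rho\delta$.

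*If $\sigma^2\ge1/2$,* take $N=D$ and $y_0=\mathscr A(\mathcal X^*)$, and write the noise as a sum of $N$ i.i.d. Gaussian vectors $\xi_j$. Then $\mathsf K_1=\sigma^2I\succeq I/2$, and $\mathsf K_q=0$ for $q\ge2$.

*If $\sigma^2<1/2$,* take $N=r$ and $y_0=0$. By (12), $N\ge D$ and $n\le p^d$. Let $\xi_j$ be the measurement vector of the $j$th component of (5), plus an independent $N(0,\sigma^2I/r)$ vector. By (D3), $\mathsf K_1=\rho^2Q+\sigma^2I\succeq I/2$. For $q\ge2$ the Gaussian noise does not contribute, so $\mathsf K_q=\mathscr A\circ\mathsf C_q$. Since $q\le2(q-1)$, Lemma 3 gives $\|\mathsf K_q\|\le\delta^{q-1}$.

Given the design, a degree-$D$ estimator is a polynomial in $y$. By Lemma 1, its conditional risk is at least $\rho^2(1-8\delta^2)\ge0.98\rho^2$. The design event has probability at least $0.97$, so the risk exceeds $0.9\rho^2$. ∎

### B.3 Proof of Proposition 1

Rescale so that $\rho^2+\sigma^2=1$. Use the statistics of the first round of Algorithm 1 with $m=\lfloor n/3\rfloor$, and set
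$$F_k=R\widehat G_k,\qquad J=\lceil\log_2p\rceil,\qquad\widehat{\mathcal X}=\mathcal T_3\times_{k=1}^dF_k^J .$$
This estimator has degree $2dJ+1$ in $y$. Its error is a polynomial of degree $D'\le CJ$ in all the underlying Gaussian variables. By (F1) with $t=4$ and Cauchy-Schwarz, an event of probability at most $9^{-D'}/4$ carries at most half of the risk. It therefore suffices to bound the risk outside an event of probability $e^{-C'\ell}$, for a large constant $C'$.

Let $U_k=[u_k^1,\dots,u_k^r]$, let $\Pi_k$ project onto its range, and put $\eta=c/J$ for a small constant $c$. We have $RG_k=U_kV_kU_k^\top$, where $V_k$ is the entrywise product of the matrices $U_l^\top U_l$, $l\ne k$. In particular, $V_k$ is a principal submatrix of their Kronecker product. By (F3) and $r\le p/\ell^C$, we get $\|RG_k-\Pi_k\|\le\eta/2$ for all $k$ with the required probability. This also gives $\|\mathcal X^*\|_{\rm HS}^2\le2\rho^2$, $\nu^2\le2$ and $\|\mathcal M_k(\mathcal X^*)\|^2\le2/R$.

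Given such an $\mathcal X^*$, (8) and (9) imply
$$\big(\mathbb E\|F_k-RG_k\|^2\big)^{1/2}\le\ell^C\Big(R\min\Big\{\sqrt{\frac pm},\frac{p^{d/2}}m\Big\}+\sqrt{\frac{Rp}m}\Big)\le2\ell^C\sqrt{\frac{n_*}m}.$$
By (F1) for the operator norm and the assumption on $n$, we have $\|F_k-\Pi_k\|\le\eta$ for all $k$ with the required probability. On this event, telescoping and Weyl's inequality give
$$\|F_k^J-\Pi_k\|\le J\eta(1+\eta)^J\le2c,\qquad\|F_k^J\|_F^2\le r(1+\eta)^{2J}+p\eta^{2J}\le3r .$$
Average over the third batch. The bias is $\|\mathcal X^*\times_kF_k^J-\mathcal X^*\|_{\rm HS}\le Cc\rho$. By (F1), the variance is at most $C(3r)^d/m$, which is at most $c\rho^2$ because $n_*\ge r^d/\rho^2$. Taking $c$ small completes the proof. ∎

### B.4 Proof of Proposition 2

*Part 1.* Let $\mathcal S$ be the set of unit-norm tensors of rank at most $2r$. We first show that, with probability at least $0.99$,
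$$\|\mathscr A\|\le20\sqrt{np^d},\qquad\|\mathscr A(\mathcal Z)\|\ge\sqrt n/2\quad\text{for all }\mathcal Z\in\mathcal S. \tag{15}$$
The first bound follows from Markov's inequality for $\sum_i\|\mathcal A_i\|_{\rm HS}^2$.

For fixed $\mathcal Z\in\mathcal S$, the variables $\langle\mathcal A_i,\mathcal Z\rangle^2$ have mean $1$ and second moment at most $9^d$. Chernoff's method with $e^{-x}\le1-x+x^2/2$ gives
$$\mathbb P\big(\|\mathscr A(\mathcal Z)\|^2\le n/2\big)\le\exp\big(-n/(8\cdot9^d)\big).$$
By (F5), $\mathcal S$ has a net of radius $\eta=1/(400np^{d/2})$ and size at most $e^{Cn_0\ell}$. A union bound and $\eta\|\mathscr A\|\le1/(20\sqrt n)$ give (15).

Given the design, with probability at least $0.99$ we have $\|\varepsilon\|\le20\sigma\sqrt n$ and
$$|\langle\varepsilon,\mathscr A(\mathcal Z)\rangle|\le C\sigma\sqrt{n_0\ell}\,\|\mathscr A(\mathcal Z)\|$$
on the net. Passing to a nearest net point changes the left side by at most $\sigma$, and changes $\|\mathscr A(\mathcal Z)\|$ by at most $1$. By (15), the bound extends to $\mathcal S$ with a larger $C$. The least squares error $\Delta$ has rank at most $2r$ and satisfies $\|\mathscr A(\Delta)\|^2\le2|\langle\varepsilon,\mathscr A(\Delta)\rangle|$. Hence $\|\mathscr A(\Delta)\|\le C\sigma\sqrt{n_0\ell}$, and (15) gives the claim.

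*Part 2.* The tensors supported on $[r]^d$ form a linear space of rank-at-most-$r$ tensors. So do the tensors $\sum_{j\le r}x_j\circ\mathbf e_j\circ\cdots\circ\mathbf e_j$, where $x_j\in\mathbb R^p$ and the $\mathbf e_j$ are coordinate vectors. The larger space has dimension $N\ge n_0/2$. Give it the Gaussian prior with covariance $\rho^2I/N$.

The Bayes risk is the expected trace of the posterior covariance. At least $N-n$ directions are unobserved, so it is at least $\rho^2(1-n/N)$. If $\sigma>0$, Jensen's inequality shows it is also at least $\rho^2/(1+n\rho^2/(N\sigma^2))$. When $n\le sN/20$, the first bound is at least $0.9\rho^2$ if $\sigma\le\rho$, and the second is at least $0.9\rho^2$ otherwise. ∎

### B.5 Proof of Theorem 1

For $m\ge n_*$, we have $s\gamma(m)\le2\sqrt{n_*/m}$. Under the assumption of part 1, it follows that $\ell^{C_0}s\gamma(m)\le1/40$. Average Theorem 2 over $\mathcal X^*$, with $\alpha=0$ and $\sigma^2\le s\rho^2$. The risk is at most $\rho^2/32+\rho^2/20<0.1\rho^2$.

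For part 2, if $n\le sn_0/40$, apply Proposition 2. Otherwise both $p$ and $sr^d$ are less than $40n$. Then
$$\min\{pR^2,Rp^{d/2}\}\ge n\big((D\ell)^C-40\big)\ge(D\ell)^{C_1}\max\{n,p\}$$
for large $C$, and Theorem 3 applies. ∎

### B.6 Proof of Corollary 1

Since $n_*\ge n_0$, the event (15) has probability at least $0.99$. Work on this event. Let $\mathcal X$ have rank at most $r$ and error $\epsilon=\|\mathcal X-\mathcal X^*\|_{\rm HS}<\lambda$. By Weyl's inequality, its Tucker rank is exactly $(r,\dots,r)$.

Let $\mathcal Z$ be the least squares solution in $T_{\mathcal X}$, and let $\mathcal Z'$ be the projection of $\mathcal X^*$ onto $T_{\mathcal X}$. The vector $\mathscr A(\mathcal Z-\mathcal Z')$ is the orthogonal projection of $\mathscr A(\mathcal X^*-\mathcal Z')$ onto $\mathscr A(T_{\mathcal X})$. By (15) and (F6),
$$\|\mathcal Z-\mathcal Z'\|_{\rm HS}\le40p^{d/2}\|\mathcal X^*-\mathcal Z'\|_{\rm HS},\qquad\|\mathcal X^*-\mathcal Z'\|_{\rm HS}\le d\epsilon^2/\lambda .$$
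By (3), the next error is at most $B\epsilon^2/\lambda$, where $B=41d(\sqrt d+1)p^{d/2}$.

By Theorem 2 and Markov's inequality, the initial error is at most $\lambda/(2B)$ with probability at least $0.99$. Induction bounds the error after $t$ steps by $2^{-2^t}\lambda/B$. ∎
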